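# A Complexity Threshold for Occupied Recharging in the Electric Autonomous Dial-A-Ride Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Electric Autonomous Dial-A-Ride Problem (E-ADARP), a vehicle may recharge only when it is empty. Under this rule, Su, Dupin, Parragh and Puchinger showed that three numbers describe the times and battery levels with which an empty vehicle can finish a path. They also showed that the minimum excess ride time does not depend on which of these is chosen. This paper asks how far the rule can be relaxed. We allow $\kappa$ requests on board at a recharging station and settle every value of $\kappa$. (i) If $\kappa=1$ and ride times are constrained but absent from the objective, the same three numbers remain exact. (ii) If $\kappa=1$ and excess ride time is in the objective, or if $\kappa\ge2$, the exact label of a path with $m$ nodes can have $2^{\Theta(m)}$ vertices, and deciding whether one path dominates another is coNP-complete. This holds for a three-seat vehicle on a straight road. When $\kappa$ is unlimited, every rational polytope is, after scaling, a projection of the feasible schedules of a single route of linear size. Checking that route is therefore as hard as general linear programming.

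## 1. Introduction

The Dial-A-Ride Problem (DARP) asks for vehicle routes that carry users from their origins to their destinations within time windows and maximum ride times (Cordeau & Laporte, 2007). The E-ADARP of Bongiovanni et al. (2019) adds batteries and partial recharging. Its objective gives weight $w_1$ to travel time and weight $w_2$ to excess user ride time.

The E-ADARP also forbids visiting a station with passengers on board. This rule reads as a matter of comfort, but it underlies the branch-and-price algorithm of Su et al. (2024), where it is listed as constraint 11. Because of it, the stretch between two moments at which the vehicle is empty, called a *fragment*, contains no station. Those authors replace each fragment by one arc and label the resulting graph with three time and battery resources.

An operator may prefer to let a user stay seated during a short recharge. We therefore allow at most $\kappa$ requests on board at a station and ask what happens to the labels. We consider labels only at nodes where the vehicle is empty, so no open request has to be recorded. Table 1 gives the answer.

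**Table 1.** Worst-case labels of paths with $m$ nodes.

| | $w_2=0$ | $w_2>0$ |
|---|---|---|
| $\kappa=0$ | three numbers (Su et al., 2024) | three numbers (Su et al., 2024) |
| $\kappa=1$ | three numbers | size $2^{\Theta(m)}$, dominance coNP-complete |
| $\kappa\ge2$ | size $2^{\Theta(m)}$, dominance coNP-complete | size $2^{\Theta(m)}$, dominance coNP-complete |

This paper contributes the following.

- **From an algorithmic perspective:** For $\kappa=1$ and $w_2=0$, labels keep their three resources, whatever the vehicle capacity (Theorem 1). This holds although the scheduling polytope is not integral.
- **From a theoretical perspective:** In every other case with $\kappa\ge1$, labels can be exponentially large (Theorem 2). Comparing two paths is coNP-complete, so no polynomial-time computable representation admits an exact polynomial-time dominance test unless P = NP.
- **From a model perspective:** If the rule is deleted altogether, linear programming feasibility reduces in linear time to the feasibility of one fixed route (Theorem 3).

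Section 2 reviews related work, and Section 3 describes the model. Section 4 treats the tractable cases and Section 5 the intractable ones. Section 6 concludes.

## 2. Literature Review

### 2.1. Related Literature of DARPs with EVs

Exact methods for the E-ADARP include branch-and-cut (Bongiovanni et al., 2019), branch-and-price (Su et al., 2024), and event-based and discretized fragment-based formulations (Stallhofer & Parragh, 2025; Zhao et al., 2026). All of them concern $\kappa=0$. Emam et al. (2026) discuss station visits with passengers on board, an idea they attribute to Sayarshad et al. (2020), and exclude them because of the effect on customers.

### 2.2. Related Literature of Labels and Route Scheduling

Desaulniers et al. (2016) introduced the three-resource label for linear partial recharging without ride-time limits. Gschwind & Irnich (2015) handle ride-time limits in labels without batteries. For the classical DARP, a fixed route gives a system of difference constraints that can be checked in near-linear time (Haugland & Ho, 2010; Firat & Woeginger, 2011). For the E-ADARP, Su et al. (2023) evaluate a route in linear time from precomputed fragments, and Bongiovanni et al. (2024) give a scheduling linear program and a heuristic for it.

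### 2.3. Related Literature of Projected Polyhedra

Our constructions borrow three ideas. First, repeated reflection describes a polygon with exponentially many vertices by a short linear program (Ben-Tal & Nemirovski, 2001; Kaibel & Pashkovich, 2011). Yarotsky (2017) interpolates a parabola by similar folding. Second, our encoding of SUBSET SUM by two structured sets adapts an encoding by compressed words due to Lohrey (2006). Third, binary expansion of coefficients is the usual first step in reducing linear programming to a special case, such as two-commodity flow (Itai, 1978; Ding et al., 2022) or three-way transportation (De Loera & Onn, 2006).

Containment between projected polytopes is known to be coNP-complete when the dimension is part of the input (Freund & Orlin, 1985; Kellner, 2015). Labels have fixed dimension, so that result does not apply to them.

### 2.4. Conclusion and Motivation

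We know of no earlier analysis of labels or of route feasibility in which recharging takes place during rides of limited duration. The results above cover ride-time limits and recharging only when one is absent or when they act on disjoint parts of the route.

## 3. Problem Description

### 3.1. Notation and Problem Statement

A request $r$ has a pickup node $r^+$, a drop-off node $r^-$ and a maximum ride time $M_r$. Node $i$ has a finite time window $[e_i,l_i]$ and a service duration $s_i$. An arc has travel time $t_{i,j}$ and consumption $h_{i,j}$. As in Su et al. (2024), energy is measured by the time needed to recharge it, and $H$ is the battery capacity.

**Definition 1.** A *path* $\mathcal P=(1,\dots,m)$ starts at an origin depot and ends at a node that is not a station. It drops off every request that it picks up, respects the vehicle capacity, and carries at most $\kappa$ requests at each station.

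A *schedule* gives each node a service start time $T_i$, a battery level $B_i$ on arrival, and a recharging time $E_i\ge0$, which is zero except at stations. The level $B_1$ is given. The schedule is *feasible* if

$$T_i+s_i+E_i+t_{i,i+1}\le T_{i+1},\qquad e_i\le T_i\le l_i,\qquad T_{r^-}-T_{r^+}-s_{r^+}\le M_r,$$

$$B_{i+1}=B_i+E_i-h_{i,i+1},\qquad B_i\ge0,\qquad B_i+E_i\le H.$$

The excess ride time of $r$ is $R_r=T_{r^-}-T_{r^+}-s_{r^+}-t_{r^+,r^-}$.

We work with the *net times* $\tau_i=T_i-\sum_{j<i}(s_j+t_{j,j+1})$. The time constraints then consist of a window for each $\tau_i$ and

$$\tau_i+E_i\le\tau_{i+1},\qquad \tau_{r^-}-\tau_{r^+}\le\sigma_r,$$

where the constant $\sigma_r$ is the *slack* of $r$. Moreover, $R_r$ equals $\tau_{r^-}-\tau_{r^+}$ plus a constant. Any net windows and nonnegative slacks are realized by suitable $e_i$, $l_i$ and $M_r$.

### 3.2. Labels and Dominance

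Let $c_{\mathcal P}$ be the part of the reduced cost that does not depend on the schedule, namely $w_1$ times the travel time minus the dual values collected on $\mathcal P$.

**Definition 2.** The *label* of $\mathcal P$ is the function

$$V_{\mathcal P}(t,b)=\min\Big\{c_{\mathcal P}+w_2\sum_rR_r:\ \text{the schedule is feasible},\ T_m\le t,\ B_m\ge b\Big\},$$

with value $+\infty$ if no such schedule exists. Its *domain* is the set on which it is finite. Its *size* is the number of vertices of its epigraph. A path $\mathcal Q$ with the same last node *dominates* $\mathcal P$ if $V_{\mathcal Q}\le V_{\mathcal P}$ everywhere.

A labeling algorithm also compares unreachable requests and, if they are limited, station visits. These comparisons are easy, and we leave them aside.

The epigraph of $V_{\mathcal P}$ is an affine image of the polytope of feasible schedules, plus an orthant. That polytope has $O(m)$ constraints, so every label has size $2^{O(m)}$.

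## 4. Labels with Three Resources

**Theorem 1.** *Suppose that $\kappa=0$, or that $\kappa=1$ and $w_2=0$. Then the label of every feasible path is constant on its domain, and this domain is*

$$\{(t,b):\ t\ge t_0,\ \ b\le b_0,\ \ b-t\le g_0\},$$

*where $t_0=\min T_m$, $b_0=\max B_m$ and $g_0=\max(B_m-T_m)$ over the feasible schedules.*

The case $\kappa=0$ is due to Su et al. (2024), and we include a short argument for completeness. Dominance amounts to comparing the cost and the three numbers. To extend a label along a fragment, one solves three linear programs of the size of that fragment.

**Proof of Theorem 1.** Let $i$ be the depot, a station or the last node. At most one request is on board at $i$. Let $K_i$ be the set of triples $(t,b,a)$ for which nodes $1,\dots,i$ have a feasible schedule with

$$\tau_i\le t,\qquad B_i\ge b,\qquad \tau_{r^+}\ge a\ \text{ if a request $r$ is on board at $i$}.$$

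Define $K_i^+$ in the same way, with $\tau_i+E_i$ and $B_i+E_i$ in place of $\tau_i$ and $B_i$. Call an inequality *tame* if it has the form

$$\varepsilon b-\eta t+ka\le c,\qquad \varepsilon,\eta\in\{0,1\},\quad k\in\mathbb Z_{\ge0}.$$

Call a set tame if finitely many tame inequalities define it.

**Lemma 1.** *Every set $K_i$ is tame.*

No request is on board at node $m$, so membership in $K_m$ does not depend on $a$. Setting $a=0$ leaves only upper bounds on $-t$, $b$ and $b-t$. This gives the domain.

If $w_2=0$, the label is clearly constant on it. Now let $\kappa=0$ and consider a fragment $(i,\dots,j)$. Let $\tau^*$ minimize its total ride time subject to its own time constraints. In any feasible schedule $\tau$ of the path, replace each $\tau_v$ on the fragment by the projection of $\tau_v^*$ onto $[\tau_i,\tau_j]$. The new time lies between $\tau_v$ and $\tau_v^*$, so it respects the window. Projection preserves order and does not increase differences. Hence the schedule stays feasible, ends no later, and has minimum ride time on the fragment. Doing this for every fragment shows that the label is constant. ∎

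**Proof of Lemma 1.** The set $K_1=K_1^+$ is tame. Let $j$ be the first station after $i$, or $m$ if there is none. We pass from $K_i$ to $K_j$ in three steps, using Fourier–Motzkin elimination.

*Recharging.* If $i$ is a station, then $(t,b,a)\in K_i^+$ exactly when $b\le H$ and $(t-E,b-E,a)\in K_i$ for some $E\ge0$. For the "if" direction, recharge for $\min\{E,H-B_i\}$. Inequalities with $\varepsilon=\eta$ do not contain $E$. The lower bounds on $E$ are $0$ and expressions $b+ka-c$, and the upper bounds are expressions $t-k'a+c'$. Each pair gives a tame inequality.

*Consumption.* Let $h$ be the total consumption from $i$ to $j$. The battery only decreases on this stretch, so it suffices to require $B_j\ge0$. We therefore replace $K_i^+$ by the tame set

$$K'=\{(t,b,a):\ (t,b+h,a)\in K_i^+\ \text{ and }\ (t,h,a)\in K_i^+\}.$$

*Timing.* We have $(t',b,a')\in K_j$ exactly when there are $(t,b,a)\in K'$ and times

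$$t\le\tau_{i+1}\le\dots\le\tau_j\le t'$$

that satisfy the windows, the ride-time limits of the requests served entirely on this stretch, and the following conditions:

- $\tau_{r^-}\le a+\sigma_r$, if the request $r$ on board at $i$ is dropped off on the stretch;
- $a'\le\tau_{r^+}$, if the request $r$ on board at $j$ is picked up on the stretch;
- $a'\le a$, if the same request is on board at $i$ and at $j$.

These are bounds and difference constraints. When they are written with a constant right-hand side and the sign $\le$, the variables $t,a'$ occur only with coefficient $+1$, and $a,t'$ only with coefficient $-1$. Eliminating the $\tau$ variables preserves these properties. Apart from constant inequalities, it leaves upper bounds on some of

$$t-a,\quad t-t',\quad t,\quad a'-a,\quad -a,\quad a'-t',\quad a',\quad -t'.$$

The last three are already tame in $(t',b,a')$.

Next we eliminate $t$. An inequality $\varepsilon b-t+ka\le c$ of $K'$ produces upper bounds on

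$$\varepsilon b+(k-1)a,\qquad \varepsilon b-t'+ka,\qquad \varepsilon b+ka.$$

Finally we eliminate $a$. It has a negative coefficient only in bounds on $-a$, $a'-a$ and $b-a$. It has a positive coefficient only in bounds on $\varepsilon b-\eta t'+ka$ with $k\ge1$. Pairing the latter with a bound on $-a$ or $a'-a$ gives a tame inequality. Pairing it with a bound on $b-a$ gives a bound on $b$ alone if $\eta=0$.

One pairing remains. It originates from four inequalities

$$b-t\le c_0,\qquad t-a\le c_1,\qquad t-t'\le c_2,\qquad \varepsilon b-t+ka\le c,$$

and it yields

$$(\varepsilon+k)b-t'\le c+c_2+k(c_0+c_1).\tag{1}$$

The same four inequalities imply

$$b-t'\le c_0+c_2\qquad\text{and}\qquad(\varepsilon+k-1)b\le c+c_1+(k-1)(c_0+c_1).$$

Both are valid for $K_j$, both are tame after scaling, and their sum is (1). They can therefore replace (1), and $K_j$ is tame. ∎

## 5. Exponential Labels and Hardness

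We first show that paths can execute simple programs (Section 5.1). We then use programs to build convex functions (Section 5.2) and derive the lower bounds (Sections 5.3 and 5.4).

### 5.1. Representation of Programs by Paths

**Example 1.** A user with slack 20 is picked up at net time $x\in[0,10]$. The vehicle then recharges until a stop fixed at time 10. Later it leaves a stop fixed at time 20, recharges again, and drops the user off. The first recharge is at most $10-x$ and the second is at most $x$. The user has carried the number $x$ from one station to the other, and the battery has received it once with each sign.

A *program* is a sequence of instructions from Table 2. It acts on an accumulator $\beta$ and a cost $y$, both initially zero, and on real registers that it creates and deletes. An *exact run* follows the table and passes every test. A *lossy run* may, in addition, decrease $\beta$ and any register between instructions.

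**Table 2.** Instructions and the blocks of nodes that execute them.

| Instruction | Effect | Block |
|---|---|---|
| shift$(c)$ | $\beta\gets\beta+c$ | $[-U],\ S,\ [-U+\max\{c,0\}],\ \langle\max\{-c,0\}\rangle$ |
| test | require $\beta\ge0$ | $\langle2U\rangle,\ [-U],\ S,\ [U]$ |
| cap | $\beta\gets\min\{\beta,0\}$ | $[-U],\ S,\ [U],\ \langle2U\rangle$ |
| take$_k(p)$, $k\in\{-1,0,1\}$ | create $p$ with any value; $\beta\gets\beta-p$; $y\gets y+kp$ | $k+1$ escort pickups, $p^+$, their drop-offs, $S,\ [U],\ \langle U\rangle$ |
| add$(p)$ | $\beta\gets\beta+p$ | $[-U],\ S,\ p^+,\ p^-,\ \langle U\rangle$ |
| sub$(p)$ | $\beta\gets\beta-p$ | $p^+,\ p^-,\ S,\ [U],\ \langle U\rangle$ |
| copy$(p,q)$ | create $q$ with any value at most $p$ | $q^+,\ p^+,\ p^-$ |
| drop$(p)$ | delete $p$ | $p^-$ |

**Construction of the path.** Fix a positive integer $U$ with $|c|\le2U$ for every shift$(c)$. The nodes lie in order on a line, and both travel time and consumption equal distance. Every request has load one, and every customer node has service duration one. We set $H=4U$. The vehicle starts full and drives a distance $2U$ before the first block.

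Block $j$ occupies the net times $[(2j-1)U,(2j+1)U]$, and we call $\tau-2jU$ *local time*. Customer nodes have the local window $[-U,U]$ unless stated otherwise. The symbols in Table 2 have the following meaning.

- $\langle h\rangle$ is a drive of length $h$. All other legs have length zero.
- $S$ is a new station whose window is the whole horizon.
- $[x]$ is a *pin*: a new request whose pickup and drop-off are consecutive and both fixed at local time $x$.
- An *escort* is a new request whose pickup is fixed at local time $-U$. Pins and escorts have slack $2U$, which imposes no further restriction.
- Each register $p$ is represented by a request on board, and its value is the local pickup time of that request. Node $p^+$ picks up a new representative, and $p^-$ drops off the old one.

A representative picked up in block $j$ and dropped off in block $j'$ has slack $2U(j'-j)$. Its ride-time limit thus says that its local drop-off time is at most its local pickup time.

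**Lemma 2.** *Between blocks, read $\beta$ as the battery level minus $2U$.*

1. *Every feasible schedule gives a lossy run.*
2. *Every exact run in which $\beta$ and the registers stay in $[-U,U]$ is given by a feasible schedule.*
3. *Suppose that the program has no copy instruction and deletes all its registers. Then the total excess ride time is at least $C+y$ for a constant $C$, with equality for the schedules constructed in part 2.*
4. *The load at each station is the current number of registers. Capacity three suffices if at most one register exists at a time, or if at most two exist and every take has $k=0$.*

**Proof of Lemma 2.** (1) When $p^+$ precedes $p^-$, the new pickup is no later than the old drop-off. The local time of that drop-off is at most the old value of $p$. Hence registers can only decrease, and copy gives $q\le p$.

The recharge at $S$ is at most the time between the customer nodes on either side of it. With $p$ denoting the new value, this is at most $U+p$ in add and at most $U-p$ in sub and take. It is at most $\max\{c,0\}$ in shift and at most $2U$ in test and cap. In test, the initial drive forces $\beta\ge0$. In cap, the battery capacity forces $\beta\le0$ after the drive. Subtracting the drives, we see that the new $\beta$ never exceeds the value in Table 2.

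(2) Pick up each representative at the local time equal to its value. Perform $p^-$ and the escort drop-offs at the same net time as the preceding $p^+$. In drop$(p)$, perform $p^-$ at local time $-U$. Recharge for all the available time, except in cap, where the recharge is $2U-\max\{\beta,0\}$. All time constraints hold. Before a drive $\langle U\rangle$ in take, add or sub, the battery level is $3U$ plus the new $\beta$, which is at most $H$. The other battery bounds are immediate.

(3) Up to a constant, the total excess ride time is the sum over all requests of the local drop-off time minus the local pickup time. Pins contribute zero. Consider a register created by take$_k$ with value $p$. Each of its representatives leaves no earlier than the next one boards, so their contributions telescope to at least $-U-p$. Each of the $k+1$ escorts contributes at least $U+p$. The total is at least $k(U+p)$, with equality in the schedules of part 2.

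(4) No pin or escort is on board at a station. If $\ell$ registers exist before a block, its load is at most $\ell+3$ for take$_1$, at most $\ell+2$ for the other takes and for copy, and at most $\ell+1$ otherwise. ∎

We use three abbreviations:

- store$(p)$ stands for take$_0(p)$; test; cap.
- half$(p)$ stands for take$_0(p)$; sub$(p)$; test; cap.
- load$(p)$ stands for add$(p)$; drop$(p)$.

Suppose that $\beta=x$ on entry. In a lossy run, store leaves $p\le x$, half leaves $p\le x/2$, and both leave $\beta\le0$. An exact run can choose any $p$ within these bounds, and it leaves $\beta=0$.

### 5.2. Constructing Convex Functions

**Definition 3.** A *profile* is a convex, nondecreasing, piecewise linear function $\varphi$ on an interval $[0,L]$. We extend it by $\varphi(0)$ on the left and by $+\infty$ on the right.

A program is in *cost form* if it ends with no register, and its *price* is then $y$. It is in *register form* if it ends with a single register $q$, and its price is then $-q$. It *computes* $\varphi$ if

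- (a) every lossy run ends with price at least $\varphi(\beta)$, and
- (b) for each $x\in[0,L]$, some exact run ends with $\beta=x$ and price $\varphi(x)$.

The zero profile with $L=0$ is computed in cost form by the empty program, and in register form by store$(q)$.

**Lemma 3.** *Suppose that a program computes $\varphi$. Appending a bounded number of instructions makes it compute any of the following profiles $\psi$ in the same form.*

- *Stretch: $\psi(x)=\varphi(x/2)$.*
- *Shrink: $\psi(x)=\varphi(2x)$.*
- *Tilt by $k=\pm1$: $\psi(x)=\varphi(x)+kx$ on $[0,L]$, provided that this is nondecreasing.*
- *Fold with gap $d\ge0$, provided that the slopes of $\varphi$ on $[0,L]$ are at most 1: with $c=L+d$,*
$$\psi(x)=\varphi(|x-c|-d)+x-c\quad\text{on }[0,2c].$$
- *Halve, in register form only: $\psi=\varphi/2$.*

*The cost form uses one register at a time and no copy. The register form uses at most two registers at a time, and every take has $k=0$. In the exact runs of (b), the appended instructions keep $\beta$ and the registers within $O(L+d+\max_{[0,L]}|\varphi|)$.*

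**Proof of Lemma 3.** Let $x$ and $x'$ be the values of $\beta$ before and after the appended instructions. The price on entry is at least $\varphi(x)$, so $x\le L$. The claims on registers and magnitudes can be read from the programs below.

*Stretch, shrink and halve.* We append the following instructions.

- Stretch: store$(p)$; add$(p)$; load$(p)$.
- Shrink: half$(p)$; load$(p)$.
- Halve: store$(p)$; load$(q)$; half$(q)$; load$(p)$.

The first two give $x'\le2x$ and $x'\le x/2$ without decreasing the price. The third gives $x'\le x$ and at least half the old price. Exact runs attain equality.

*Tilt.* We append the following instructions.

- Cost form: take$_k(p)$; test; cap; load$(p)$; test.
- Register form: store$(p)$; load$(q)$; sub$(p)$ if $k=1$, or add$(p)$ if $k=-1$; store$(q)$; load$(p)$; test.

Let $p$ denote the value at creation in cost form, and the value at the middle sub or add in register form. The tests give $0\le p\le x$, and we have $x'\le p$. The new price is at least $\varphi(x)+kp\ge\psi(p)\ge\psi(x')$. The choice $p=x$ attains equality.

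*Fold in cost form.* We append

> shift$(d)$; take$_1(p)$; test; add$(p)$; add$(p)$; test; cap; load$(p)$; shift$(c)$.

Let $z$ be the value of $p$ at creation. The two tests give $x+d-z\ge0$ and $x+d+z\ge0$. Hence $|z|-d\le x$ and $|z|\le c$. Since $x'\le z+c$, the new price is at least

$$\varphi(x)+z\ge\psi(z+c)\ge\psi(x').$$

For (b), given $x'\in[0,2c]$, choose

$$z=x'-c,\qquad x=\max\{|z|-d,0\}.\tag{2}$$

*Fold in register form.* We append

> shift$(d)$; add$(q)$; store$(u)$; add$(q)$; load$(q)$;
>
> sub$(u)$; copy$(u,v)$; sub$(v)$; cap; load$(u)$; store$(q)$;
>
> load$(v)$; sub$(q)$; half$(p)$; load$(p)$; shift$(-c)$; cap; shift$(2c)$.

Let $q_0$ be the value of $q$ on entry. Let $u_0$, $v_0$ and $q_1$ be the values used by sub$(u)$, sub$(v)$ and sub$(q)$. The first two lines give

$$v_0\le u_0\le x+d+q_0,\qquad q_1\le\min\{2q_0-u_0-v_0,\,0\}+u_0.$$

Thus $v_0+q_1\le2q_0$ and $\max\{v_0,q_1\}\le x+d+q_0$. With $z=(v_0-q_1)/2$, these inequalities read

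$$q_1+z\le q_0,\qquad q_1+z+|z|\le x+d+q_0.$$

Let $\tilde\varphi$ agree with $\varphi$ up to $L$ and continue with slope 1. It is nondecreasing and 1-Lipschitz. Since $-q_0\ge\varphi(x)$, we obtain

$$-q_1\ \ge\ z+\varphi(x)+\max\{0,|z|-d-x\}\ \ge\ z+\tilde\varphi(|z|-d).$$

The right-hand side is nondecreasing in $z$, and it equals $\psi(z+c)$ for all $z\le c$. The third line of the program gives $x'-c\le\min\{z,c\}$. The final price is at least $-q_1$, and hence at least $\psi(x')$.

For (b), choose $z$ and $x$ by (2), and take

$$q_0=-\varphi(x),\quad u_0=q_0+|z|,\quad v_0=q_0+z,\quad q_1=q_0-z,\quad p=z.$$

This run is exact and ends with $\beta=z+c$ and price $\varphi(x)+z=\psi(x')$. ∎

**Example 2.** The program shift$(1)$, followed by $n$ shrinks, uses one register. With $U=1$ its path has integer data, yet its largest final battery level is $2+2^{-n}$. The scheduling polytopes covered by Theorem 1 are therefore not integral.

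We now turn a profile into a label.

**Lemma 4.** *Let a program built by Lemma 3 compute $\varphi$, and let $c_0$ be a constant. Choose $U$ at least four times as large as $|c_0|$, as $\max_{[0,L]}|\varphi|$, and as the absolute value of every shift constant and of every number in the runs of (b). Adding a bounded number of nodes gives a path with the following label, where $t$ is measured in the local time of the last block.*

1. *In cost form, $V(t,b)=C'+w_2\,\varphi(b-2U)$ for $t\ge0$, and $V=+\infty$ for $t<0$. Here $w_2>0$ and $C'$ is a constant.*
2. *In register form, if the slopes of $\varphi$ on $[0,L]$ are at most 1, the domain of $V$ is given by*
$$t\ge-U,\qquad b\le3U+c_0+\min\{t,L\}-\varphi(\min\{t,L\}).$$

**Proof of Lemma 4.** In cost form, add a block consisting of the pin $[0]$ and apply Lemma 2.

In register form, append store$(p)$; load$(q)$; shift$(c_0)$. Then add a block consisting of $[-U],\ S,\ p^-$ and the pickup and drop-off of one last request with slack $2U$. Suppose that $p^-$ takes place at local time $x$. Then $x\le p$, so $x\le L$, and (a) shows that the block starts with $\beta\le c_0-\varphi(x)$. The last recharge is at most $U+x$. The path therefore ends no earlier than $x$, with battery level at most $3U+c_0+x-\varphi(x)$.

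For each $x\in[-U,L]$, the exact run that (b) provides for $\max\{x,0\}$ attains both bounds. The choice of $U$ keeps the battery level at most $4U$. Finally, $x-\varphi(x)$ is nondecreasing for $x\le L$, so the best choice is $x=\min\{t,L\}$. ∎

### 5.3. Label Size and Dominance

**Theorem 2.** *Suppose that $\kappa\ge2$, or that $\kappa=1$ and $w_2>0$.*

1. *The largest size of a label of a path with at most $m$ nodes is $2^{\Theta(m)}$.*
2. *Given an instance, dual values and two paths, deciding whether one path dominates the other is coNP-complete.*

*Both statements hold for capacity three, nodes on a line, consumption equal to travel time, and stations that are always open. For $w_2>0$, they hold even if every fragment has at most 39 nodes. For $\kappa\ge2$, part 1 holds even if all data are integers of magnitude $O(m)$.*

**Proof of Theorem 2.** We use the cost form when $w_2>0$, and the register form when $w_2=0$. Lemmas 2 and 3 give the required loads. In cost form, the vehicle is empty between blocks whenever no register exists. The longest fragment comes from a fold and has $8+6\cdot5+1=39$ nodes.

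*Part 1.* The upper bound was noted in Section 3.2. For the lower bound, fold the zero profile with gap 1 and stretch it. This gives $x/2-1$ on $[0,4]$. Now repeat the following round $n$ times:

- in cost form, fold with gap 0 and stretch;
- in register form, fold with gap 0, shrink, and halve twice.

Either round replaces each slope $s\in(0,1)$ by the two slopes $(1\pm s)/2$. The final profile has $2^n$ distinct slopes in $(0,1)$. By Lemma 4, a path with $O(n)$ nodes has a label of size at least $2^n$.

In register form, every round preserves $L=4$ and $\max_{[0,4]}|\varphi|\le2$. Thus $U$ can be an absolute constant, and all data are integers of magnitude $O(n)$. This path also serves for $w_2>0$, because the epigraph of a label projects onto its domain.

*Part 2.* The path $\mathcal Q$ fails to dominate $\mathcal P$ exactly when some vertex of the scheduling polytope of $\mathcal P$ has reduced cost less than $V_{\mathcal Q}(T_m,B_m)$. Such a vertex has polynomial encoding length and is checked by one linear program. So the problem is in coNP.

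For a finite set $X$ of nonnegative integers containing 0, let $f_X$ be the profile that interpolates $x^2$ linearly between consecutive elements of $X$. On $[0,\max X]$ we have $f_X(x)\ge x^2$, with equality exactly on $X$. Call a sequence of positive integers *superincreasing* if each term exceeds the sum of the preceding terms.

**Lemma 5.** *Given a superincreasing sequence, let $X$ be its set of subset sums. In polynomial time we can construct, in either form, a program that computes $f_X$ plus a known constant. Its constants, and the bound $U$ required by Lemma 4, have polynomial encoding length.*

We reduce from SUBSET SUM (Karp, 1972). Let $\omega_1,\dots,\omega_n$ be positive integers, with target $1\le\omega_0\le\sum_{i\ge1}\omega_i$. Choose the least $\ell$ with $2^\ell>\sum_{i\ge1}\omega_i$, and put $D=2^\ell+1$. Let $X$ and $Y$ be the sets of subset sums of

$$(D-1-\omega_0,\ \ 2D+\omega_1,\ \ 4D+\omega_2,\ \dots,\ 2^nD+\omega_n)$$

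and

$$(1,\ 2,\ \dots,\ 2^{\ell-1},\ D,\ 2D,\ \dots,\ 2^nD),$$

respectively. Both sequences are superincreasing. The set $Y$ consists of the integers in $[0,2^{n+1}D)$ that are not congruent to $-1$ modulo $D$, and $\max X\le2^{n+1}D-4<\max Y$.

An element of $X$ that omits the first term has residue at most $D-2$. An element that uses the first term and the terms indexed by $I\subseteq\{1,\dots,n\}$ is congruent to $-1$ exactly when $\sum_{i\in I}\omega_i=\omega_0$. Hence $X\subseteq Y$ if and only if the instance has no solution.

If $X\subseteq Y$, convexity gives $f_Y\le f_X$. If $x\in X\setminus Y$, then $f_Y(x)>x^2=f_X(x)$.

Build programs for $f_X$ and $f_Y$ by Lemma 5. Stretch both the same number of times, until all slopes are at most 1. Lemma 4, applied with a common $U$, gives paths $\mathcal P$ and $\mathcal Q$. In register form, choose each $c_0$ to cancel the known additive constant. Three adjustments place the paths in one instance.

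- Prepend pairs shift$(-c)$; shift$(c)$, with $0<c\le U$, to the program whose path covers the shorter distance. Each pair adds distance $c$ and leaves the computed profile unchanged. Polynomially many pairs make the distances equal.
- Delay all customer windows of one path by a common amount, so that the last requests of the two paths have the same windows in real time. Identify these two requests, and identify the depots.
- Each path has a request that the other lacks. Choose nonnegative dual values for these requests so that the additive constants of the two labels agree.

In cost form, Lemma 4 now shows that $\mathcal Q$ dominates $\mathcal P$ exactly when $f_Y\le f_X$. In register form, the upper boundary of the domain is $\max_{x\le t}(x-\varphi(x))$ plus a common constant, and this maximum equals $t-\varphi(t)$ for $t\le L$. Since $\max X<\max Y$, the same equivalence holds. Thus $\mathcal Q$ dominates $\mathcal P$ if and only if the SUBSET SUM instance has no solution. ∎

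**Proof of Lemma 5.** We can tilt by $\pm2^j$ by stretching $j$ times, tilting by $\pm1$, and shrinking $j$ times. Using the binary digits of $|\lambda|$, we can therefore tilt by any integer $\lambda$ for which the result is nondecreasing. The intermediate functions are then nondecreasing too.

We proceed by induction from $X=\{0\}$, suppressing known additive constants. Let $s=\max X$, and let $g>s$ be the next term. Put $d=(g-s)/2$ and $c=s+d$. Since $X=s-X$, the new set of subset sums is

$$X'=X\cup(X+g)=\{c\pm(a+d):a\in X\}.$$

Let $\Lambda$ be the least power of two that is at least $\max\{2,2c\}$. We apply three steps.

1. Tilt $f_X$ by $2d$. The resulting profile $\varphi$ has slopes at most $2s+2d=2c$.
2. Stretch by the factor $\Lambda$, fold with gap $\Lambda d$, and shrink by the factor $\Lambda$. This gives $\varphi(|x-c|-d)+\Lambda(x-c)$.
3. Tilt by $2c-\Lambda$. This gives $\varphi(|x-c|-d)+2c(x-c)$.

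The last function is linear between consecutive points of $X'$. At $x=c\pm(a+d)$ its value is

$$a^2+2da+2c(x-c)=x^2-c^2-d^2.$$

It therefore equals $f_{X'}-c^2-d^2$. In particular it is nondecreasing, so step 3 is allowed. The number of operations is polynomial, and all domains, function values and constants have polynomial encoding length. ∎

At the end of either path in this reduction, every request has been served or its pickup window has closed. The two paths thus have the same unreachable requests, and comparing those sets does not make the problem easier.

### 5.4. Allowing Unlimited Passengers at Recharging Stations

The feasibility of a fixed route is a linear programming problem. Without a bound on $\kappa$, the converse also holds.

**Theorem 3.** *Let $Z=\{\xi\in\mathbb R^n:A\xi\ge c\}$ be a possibly empty subset of $[-1,1]^n$, where $A$ and $c$ are integral. Let $N$ be the sum of $n$, the number of rows, and the number of binary digits of the nonzero entries. With $O(N)$ operations we can construct a route with $O(N)$ nodes and integer data of magnitude $O(N^2)$ that has the following property: over its feasible schedules, the pickup times of $n$ designated requests range exactly over a translate of $Z$.*

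**Proof of Theorem 3.** For $j=1,\dots,n$, execute take$_0(p_j)$; take$_0(q_j)$; test; cap. Designate the first representative of $p_j$, and let $\xi_j$ be its local pickup time. In a lossy run, $p_j\le\xi_j$ and $q_j\le-\xi_j$ hold from then on.

For each row $i$, expand the absolute values of its coefficients in binary to write

$$A_i\xi-c_i=\sum_{\ell=0}^{k}2^\ell z_\ell,$$

where $z_\ell$ is a sum of at most $n+1$ terms of the form $\pm\xi_j$ or $\pm1$. For $\ell=0,\dots,k$, execute add$(p_j)$ for each term $\xi_j$, add$(q_j)$ for each term $-\xi_j$, and shift$(\pm1)$ for a term $\pm1$. Between consecutive values of $\ell$, execute half$(p)$; load$(p)$. Finish the row with test; cap.

After the last row, drop all registers. End the route with a station and the destination depot, leaving enough time for a full recharge.

In a lossy run, $\beta\le2^{-k}(A_i\xi-c_i)$ at the test that finishes row $i$. Every feasible schedule therefore has $\xi\in Z$. Conversely, given $\xi\in Z$, take $p_j=\xi_j$ and $q_j=-\xi_j$, and halve without loss. This exact run passes every test, and its numbers have absolute value at most $2n+2$. Lemma 2 applies with $U=2n+2$. There are $O(N)$ instructions, so all times are $O(NU)=O(N^2)$. ∎

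Consequently, an exact route feasibility test with running time $F(m)$ would decide the feasibility of arbitrary linear systems over $[-1,1]^n$ in time $F(O(N))+O(N)$. A near-linear test, such as the classical DARP admits, would give a near-linear exact algorithm for these systems.

## 6. Conclusion and Extensions

This paper has determined how far the three-resource labels of the E-ADARP extend when passengers may stay on board during recharging. They remain exact with one request on board if ride times are only constrained. A second request, or a positive weight on excess ride time, makes exact labels exponentially large and exact dominance coNP-complete. With no limit on the number of requests, one route can encode any bounded linear system.

These are worst-case results, and we report no computational experiments. The hard instances use time windows of width zero, request-specific ride-time limits and nodes that share a location. The reduction from SUBSET SUM uses large numbers, so it does not establish strong coNP-hardness. Our lower bounds need capacity three, and we have not classified capacity two. Approximate labels and sufficient dominance tests remain available, and it would be useful to measure how large exact labels become on benchmark data. For $\kappa=1$ and $w_2=0$, a further question is whether the three linear programs needed to extend a label can be replaced by constant-time extension functions.
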